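# A HYBRID METHOD FOR LINEAR PROGRAMMING WITH O(nL) BASIS OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that Karmarkar's iteration bound can be attained at the cost per iteration of the revised simplex method. Consider a linear program in $n$ variables with integer data of size $L$ and a given starting basis, which need not be feasible. We solve it deterministically, in exact arithmetic, with $O(nL)$ matrix-vector products, basis solves and pivots. These are applied to the constraint matrix bordered by one row and two columns. The remaining work is $O(n)$ arithmetic operations for each of them, and the remaining storage is $O(n)$ numbers. The method returns an optimal basis whenever there is one. It keeps about $\sqrt n$ columns beside the basis and exchanges columns by a determinant rule. Its count of $O(n)$ operations per halving of the duality gap is optimal, up to a factor $\log n$, among methods that follow the central path and maintain a polynomially good preconditioner made of $m+o(n)$ columns, where $m$ is the number of rows.

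**Key words:** Linear Programming, Interior Point Method, Revised Simplex Method, Basis Preconditioning, Superbasic Variables, Polynomial Time Algorithm

## Introduction

This paper concerns the problem

$$\text{(LP)}\qquad \min_x\ c^Tx,\ \text{ subject to } Ax=b,\ x\ge 0,$$

where $A$ is an $(m,n)$ matrix of rank $m<n$. By a *basis operation* we mean one of the following:

- a product of $A$ or $A^T$ with a vector;
- the solution of a system with the current basis $B$ or with $B^T$;
- a pivot, which replaces one column of $B$.

An iteration of the revised simplex method consists of a bounded number of basis operations and $O(n)$ further arithmetic operations. Apart from $A$ and the factors of $B$, it stores $O(n)$ numbers. We prove that (LP) can be solved with the resources of $O(nL)$ such iterations, where $2^L$ bounds $n$ and the subdeterminants of the data.

The question comes from Tone [25]. He replaced the projection in Karmarkar's $O(nL)$-iteration method [11] by a reduced gradient taken from a basis. When this direction is poor, his method orthonormalizes the edge directions of the basis. Its worst-case iteration therefore still costs as much as a projection.

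Later work uses the basis as a preconditioner [20, 22]. For a basis of maximum weight, Monteiro, O'Neal and Tsuchiya [18] bound the condition number by a constant of $A$, which may be exponential in $L$. A basis of locally maximum volume has condition number $O(mn)$ (Arioli and Duff [2], Schork and Gondzio [23]). When $m$ is proportional to $n$, this leads to about $n^{3/2}L$ basis operations, and the trace estimate for conjugate gradients [3, 24] lowers that to about $n^{7/6}L$. Neither figure includes the work of maintaining the basis, and we know of no better published bound in this measure.

The $O(n^3L)$ methods [10, 27] and the methods based on fast matrix multiplication [5] maintain a dense inverse or projection matrix. We do not improve their running times on dense problems. Our bound is $O(nL(\tau+n))$ whenever a basis operation takes time $\tau$, so it benefits from sparse bases exactly as the simplex method does. Our iterates are interior points, and the intermediate bases need not be feasible. All counts refer to exact arithmetic and comparisons. Rounding errors are not analyzed.

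Part 1 treats the case where a point near the central path is known. Part 2 removes this assumption, recovers an optimal basis, and proves the lower bound.

# Part 1. Centered LP and its Solution

## 1.1 Problem

We consider (LP) together with its dual

$$\text{(1.1.1)}\qquad \text{(D)}\quad \max_y\ b^Ty,\ \text{ subject to } A^Ty+s=c,\ s\ge0 .$$

Products, quotients, square roots and logarithms of vectors are taken componentwise. The norm is Euclidean and $e$ is the vector of ones. We call $(x,y,s,\mu)$ *centered* if $x>0$ and $s>0$ are feasible and

$$\text{(1.1.2)}\qquad \|xs-\mu e\|\le \mu/4 .$$

Two conditions are in force in this part.

(Condition 1) A basis $B^0$ of $A$ is given.

(Condition 2) A centered point $(x^0,y^0,s^0,\mu^0)$ is given.

For a given integer $t\ge1$, the task is to find a centered point with $\mu\le2^{-t}\mu^0$. The method has two parameters, an integer $r$ with $0\le r\le n-m$ and a number $\Lambda\ge2$. The main case is $r\approx\sqrt n$ and $\Lambda=2$. Our notation is as follows.

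- $a_j$ (the $j$th column of $A$)
- $d:=x/s$ and $D:=\mathrm{diag}(d)$ (the scaling)
- $N:=ADA^T$ (the normal matrix, which is never formed)
- $\alpha:=1/(10\lceil\sqrt n\rceil)$ (the rate of decrease of $\mu$)
- $\theta:=\Lambda(m+r+1)/(r+1)$ (the exchange threshold)
- $T:=\Lambda m+(n-m-r)\theta$ (the trace bound)
- $\varphi:=\log\det N-\log\det(B^0D_{B^0}B^{0\,T})$ at the starting point (the defect of $B^0$)

For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

## 1.2 The Extended Basic Form

Let $J$ be the index set of the basis $B$, and let $K$ be a set of nonbasic indices. Borrowing a word from Murtagh and Saunders [19], we call the indices in $K$ *superbasic*. An *extended basis* is the set $S=J\cup K$ together with weights $w_j>0$ $(j\in S)$. Put $W=\mathrm{diag}(w)$ and

$$\text{(1.2.1)}\qquad M=A_SWA_S^T,\qquad \gamma_j=a_j^TM^{-1}a_j\quad(j=1,\dots,n).$$

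The numbers $w_j\gamma_j$ $(j\in S)$ form the diagonal of an orthogonal projection of rank $m$. Hence

$$\text{(1.2.2)}\qquad 0\le w_j\gamma_j\le1\quad(j\in S),\qquad \sum_{j\in S}w_j\gamma_j=m .$$

For $j\notin J$, the *edge direction* $\xi_j$ has the entry $1$ in position $j$, the vector $-B^{-1}a_j$ in the positions $J$, and zeros elsewhere. Let $\Xi$ be the matrix with columns $\xi_j$ $(j\in K)$, restricted to the rows $S$. Its columns are a basis of the null space of $A_S$. Put

$$\text{(1.2.3)}\qquad Z=(\Xi^TW^{-1}\Xi)^{-1}.$$

We store only $S$, $w$, $\gamma$ and $Z$, which make $O(n+|K|^2)$ numbers. The matrix $\Xi$ is not stored, since a product with $\Xi$ or $\Xi^T$ takes two basis operations.

Keeping $Z$ corresponds to the partial orthonormalization in Section 1.5 of [25]. Here it is carried from one iteration to the next. For networks, the idea of adding a few columns to a basis preconditioner is due to Vaidya; see [4].

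## 1.3 Method for Solving the Centered Problem

**Algorithm H**

Step 0. Build an extended basis with $|K|=r$.

Step 1. If $\mu\le2^{-t}\mu^0$, stop.

Step 2. Revise the extended basis.

Step 3. Compute the direction $(\Delta x,\Delta y,\Delta s)$.

Step 4. Add the direction to $(x,y,s)$, replace $\mu$ by $(1-\alpha)\mu$, and return to Step 1.

**[Details of Algorithm H]**

*Step 0:* Begin with $B=B^0$, $K=\emptyset$ and $w_j=d_j$. Accumulate $\gamma_j=\sum_{i\in J}(B^{-1}a_j)_i^2/w_i$ from the $m$ rows of $B^{-1}A$, one row at a time. Then add any $r$ nonbasic indices, with weights $w_j=d_j$.

*Step 2:* Apply the following rule.

**[Exchange Rule]**

(a) For each $j\in S$ with $w_j>\Lambda d_j$ or $w_j<d_j/\Lambda$, *reset* $w_j$ to $d_j$.

(b) While some $j\notin S$ has $1+d_j\gamma_j>\theta$, make an *exchange*. That is, add $j$ to $S$ with $w_j=d_j$, update $\gamma$, and delete from the enlarged set an index $i$ for which $w_i\gamma_i$ is least.

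Rule (a) is the partial updating of [11], confined to $S$. Rule (b) is a form of Fedorov's exchange for D-optimal designs [6]. For a fixed matrix, such exchanges have been analyzed by Madan et al. [13] and by Osinsky and Kozyrev [21].

*Step 3:* Put $g=(1-\alpha)\mu e-xs$. We solve $N\Delta y=-A(g/s)$ approximately by conjugate residuals with the preconditioner $M$. Start from $\Delta y=0$, $v=-A(g/s)$ and $u=p=M^{-1}v$. Until

$$\text{(1.3.1)}\qquad \Lambda\,v^TM^{-1}v\le\mu/400,$$

repeat the *inner step*

$$\beta=\frac{u^TNu}{(Np)^TM^{-1}Np},\qquad \Delta y\leftarrow\Delta y+\beta p,\qquad v\leftarrow v-\beta Np,$$

$$\bar u=M^{-1}v,\qquad p\leftarrow\bar u+\frac{\bar u^TN\bar u}{u^TNu}\,p,\qquad u\leftarrow\bar u .$$

Throughout, $v=-A(g/s)-N\Delta y$. Let $z$ be the vector $WA_S^TM^{-1}v$, extended by zeros outside $S$. We take

$$\text{(1.3.2)}\qquad \Delta x=g/s+DA^T\Delta y+z,\qquad \Delta s=-A^T\Delta y .$$

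The term $z$ restores feasibility. For an ordinary basis this device appears in Monteiro and O'Neal [17].

## 1.4 Propositions on the Extended Basis

We call a computation *elementary* if it takes $O(1)$ basis operations and $O(n+|K|^2)$ further arithmetic operations.

**Proposition 1.** For any $v$, the computation of $M^{-1}v$ and of $z=WA_S^TM^{-1}v$ is elementary. Moreover,

$$\text{(1.4.1)}\qquad A_Sz=v,\qquad z^TW^{-1}z=v^TM^{-1}v .$$

*Proof.* The identities follow from (1.2.1). Define $u\in R^S$ by $u_J=B^{-1}v$ and $u_K=0$, and compute

$$z'=u-\Xi Z\Xi^TW^{-1}u .$$

Then $A_Sz'=v$ and $\Xi^TW^{-1}z'=0$. The second relation gives $W^{-1}z'=A_S^Ty'$ for some $y'$, and the first gives $My'=v$. Thus $z'=z$, and $y'=M^{-1}v$ is found from $B^Ty'=(W^{-1}z)_J$. □

**Proposition 2.** Each of the following changes is elementary, including the update of $Z$ and $\gamma$:

(i) changing one weight $w_i$;

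(ii) adding an index $i$ to $S$;

(iii) deleting an index $i$ from $S$, provided that the remaining columns have rank $m$.

*Proof.* In each case $M$ becomes $M'=M+\sigma a_ia_i^T$ for a scalar $\sigma$. We have

$$\text{(1.4.2)}\qquad \frac{\det M'}{\det M}=1+\sigma\gamma_i,\qquad \gamma_j'=\gamma_j-\frac{\sigma\,(a_j^TM^{-1}a_i)^2}{1+\sigma\gamma_i}.$$

So all the $\gamma_j'$ come from the single vector $A^TM^{-1}a_i$, as in the steepest-edge recurrences of Goldfarb and Reid [9]. We compute this vector first, by Proposition 1. It remains to update $Z$.

For $i\in S$, let $h^T$ be row $i$ of $\Xi$. In case (i), $Z^{-1}$ changes by a multiple of $hh^T$, and the Sherman–Morrison formula applies. In case (ii), $Z^{-1}$ gains one row and one column. They are obtained from $\xi_i$ and one product with $\Xi^T$, and the bordering formula for the inverse applies. In case (iii) with $i\in K$, the matrix $Z^{-1}$ loses a row and a column. The new $Z$ is the Schur complement of $Z_{ii}$ in $Z$.

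Finally, let $i\in J$ in case (iii). The rank assumption gives an index $k\in K$ with $h_k\ne0$. Pivot $k$ into the basis, and let $i$ take its place in $K$. The new edge directions are $\xi_k/h_k$ and $\xi_j-(h_j/h_k)\xi_k$ for $j\ne k$. Hence $\Xi=\Xi'E$, where $E$ is the identity matrix with row $k$ replaced by $h^T$. It follows that $Z'=EZE^T$, which takes $O(|K|^2)$ operations. The index $i$ is now superbasic and is deleted as before. □

**Proposition 3.** An exchange preserves the rank of $A_S$ and multiplies $\det M$ by more than $\Lambda$.

*Proof.* By (1.4.2), the addition multiplies $\det M$ by $1+d_j\gamma_j>\theta$. The enlarged set has $m+r+1$ elements. By (1.2.2), the deleted index has $w_i\gamma_i\le m/(m+r+1)$. The deletion therefore multiplies the determinant by

$$1-w_i\gamma_i\ge\frac{r+1}{m+r+1}=\frac{\Lambda}{\theta}>0. \qquad □$$

**Proposition 4.** Step 2 is finite. At its end we have

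$$\text{(1.4.3)}\qquad d_j/\Lambda\le w_j\le\Lambda d_j\quad(j\in S),$$

$$\text{(1.4.4)}\qquad M\preceq\Lambda N,\qquad \mathrm{tr}(M^{-1}N)\le T .$$

*Proof.* Rule (a) establishes (1.4.3) and rule (b) preserves it. So $M\preceq\Lambda N$ during (b), and the exchanges must stop by Proposition 3. The trace equals $\sum_jd_j\gamma_j$. The indices in $S$ contribute at most $\Lambda m$, by (1.2.2) and (1.4.3). Each of the other $n-m-r$ indices contributes less than $\theta$. □

## 1.5 Validity of Algorithm H and a Randomized Variant

Suppose that the current point is centered. Then $3\mu/4\le x_js_j\le5\mu/4$ and $\|g\|\le\mu/4+\mu/10$. Hence the vector $\hat g=g/\sqrt{xs}$ satisfies

$$\text{(1.5.1)}\qquad \|\hat g\|\le0.41\sqrt\mu .$$

The next lemma treats large eigenvalues separately, following Axelsson and Lindskog [3] and Spielman and Woo [24].

**Lemma 1.1.** Let $U>0$, and suppose that $k_0$ eigenvalues of $M^{-1}N$ exceed $U$. Then (1.3.1) is reached within $k_0+\lceil5\sqrt{\Lambda U}\rceil$ inner steps.

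*Proof.* Put $F=M^{-1/2}AD^{1/2}$. The matrix $FF^T$ has the same eigenvalues as $M^{-1}N$, and initially $M^{-1/2}v=-F\hat g$. The inner steps are the conjugate residual method for the positive definite matrix $FF^T$, with residual $M^{-1/2}v$. This method minimizes the norm of the residual over the Krylov space [7]. Hence, after $k$ steps,

$$\text{(1.5.2)}\qquad \|M^{-1/2}v\|\le\|P(FF^T)F\hat g\|\le\|\hat g\|\max_\lambda\sqrt\lambda\,|P(\lambda)|$$

for every polynomial $P$ of degree at most $k$ with $P(0)=1$. The maximum is over the eigenvalues of $FF^T$.

Let $k_1=\lceil5\sqrt{\Lambda U}\rceil$, and let $C$ be the Chebyshev polynomial of degree $2k_1+1$. It is odd, and $C'(0)=(-1)^{k_1}(2k_1+1)$. Therefore

$$P(\lambda)=\frac{(-1)^{k_1}\,C(\sqrt{\lambda/U})}{(2k_1+1)\sqrt{\lambda/U}}\ \prod_{\lambda_i>U}\Bigl(1-\frac{\lambda}{\lambda_i}\Bigr)$$

is a polynomial of degree $k_0+k_1$ with $P(0)=1$. It vanishes at the eigenvalues $\lambda_i>U$. On $[0,U]$ it satisfies

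$$\sqrt\lambda\,|P(\lambda)|\le\frac{\sqrt U}{2k_1+1}\le\frac1{10\sqrt\Lambda}.$$

By (1.5.1) and (1.5.2), we get $\Lambda v^TM^{-1}v\le0.041^2\mu<\mu/400$. □

**Corollary 1.1.** Step 3 takes at most $6(\Lambda T)^{1/3}+1$ inner steps.

*Proof.* By (1.4.4), $k_0\le T/U$. Take $U=T^{2/3}\Lambda^{-1/3}$. □

The following is the short-step analysis of Kojima, Mizuno and Yoshise [12] and Monteiro and Adler [16], with the error $z$ included.

**Lemma 1.2.** Suppose that (1.3.1) and (1.4.3) hold. Then the point produced by Step 4 is centered, and its scaling $d^+$ satisfies

$$\text{(1.5.3)}\qquad \|\log d^+-\log d\|\le2 .$$

*Proof.* By (1.4.1), $A\Delta x=A(g/s)+N\Delta y+v=0$. So the primal and dual equations are preserved. Also,

$$\|z/\sqrt d\|^2\le\Lambda\sum_{j\in S}z_j^2/w_j\le\mu/400 .$$

The vectors $\delta_x=\Delta x/\sqrt d$ and $\delta_s=\sqrt d\,\Delta s$ are orthogonal, and their sum is $\hat g+z/\sqrt d$. Thus

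$$\|\delta_x\|^2+\|\delta_s\|^2\le0.46^2\mu .$$

Since $\Delta x/x=\delta_x/\sqrt{xs}$ and $\Delta s/s=\delta_s/\sqrt{xs}$, we obtain

$$\|\Delta x/x\|^2+\|\Delta s/s\|^2\le0.54^2 .$$

So the new point is positive. The inequality $|\log(1+a)|\le|a|/0.46$ for $|a|\le0.54$ gives (1.5.3), because $\sqrt2\cdot0.54/0.46<2$. Finally,

$$(x+\Delta x)(s+\Delta s)-(1-\alpha)\mu e=\sqrt{xs}\,(z/\sqrt d)+\delta_x\delta_s .$$

The norm of the right side is at most $0.056\mu+0.46^2\mu/2<0.17\mu$. This is less than $(1-\alpha)\mu/4$. □

**Theorem 1.1.** All iterates of Algorithm H are centered, and it stops after $O(\sqrt n\,t)$ passes through Steps 1–4.

*Proof.* Apply Proposition 4, Corollary 1.1 and Lemma 1.2 inductively. Each pass multiplies $\mu$ by $1-\alpha$. □

Corollary 1.1 relies on the exact elimination of the large eigenvalues, an effect known to be sensitive to rounding. A few random columns remove these eigenvalues, so that a bound on the condition number suffices. For the rest of this section let

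$$\Lambda=2,\qquad r=\lceil\sqrt n\rceil\le n-m,\qquad \ell=\lceil8\log4m\rceil,\qquad U=2\theta\ell r=O(n\log n).$$

**[Randomized Direction Policy]**

In Step 3, put each $j\notin S$ into a set $R$ independently with probability $1/r$. If $|R|\le4r$, add $R$ to the extended basis with weights $d_j$, and run at most $\lceil5\sqrt{2U}\rceil$ inner steps. If (1.3.1) is reached, form the direction (1.3.2). Then delete $R$ again. Repeat the trial until a direction is obtained.

We use the matrix Chernoff bound in the following form.

**Lemma 1.3** (Tropp [26]). Let $X_1,X_2,\dots$ be finitely many independent random positive semidefinite matrices of order $m$. Suppose that their sum has a positive definite mean $\bar M$, and that $X_i\preceq\bar M/\ell$ always. Then $\sum_i X_i\succeq\bar M/2$ with probability at least $1-m\exp(-\ell/8)$.

**Theorem 1.2.** Let $M^+=M+\sum_{j\in R}d_ja_ja_j^T$. With probability at least $1/2$, we have $|R|\le4r$ and

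$$\text{(1.5.4)}\qquad M^+/2\preceq N\preceq U M^+ .$$

In that event the trial succeeds.

*Proof.* The mean of $|R|$ is at most $r$, so $|R|>4r$ has probability at most $1/4$. The left inequality follows from (1.4.3).

For $j\notin S$, let $X_j=d_ja_ja_j^T/(\theta\ell)$ if $j\in R$, and let $X_j=0$ otherwise. Adjoin $\ell$ constant matrices $M/\ell$. Since $d_j\gamma_j\le\theta$, all these matrices are $\preceq M/\ell$. The mean of their sum is

$$\bar M=M+\frac1{\theta\ell r}\sum_{j\notin S}d_ja_ja_j^T .$$

It satisfies $\bar M\succeq M$, and also $\bar M\succeq N/(\theta\ell r)$ by (1.4.3). The sum itself is $\preceq M^+$. By Lemma 1.3, we have $M^+\succeq\bar M/2\succeq N/U$ with probability at least $3/4$. The last assertion is Lemma 1.1 with $k_0=0$. □

Lemma 1.2 applies to the enlarged extended basis as well. So Theorem 1.1 remains true under this policy.

## 1.6 Computational Complexity of the Algorithm

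A single execution of Step 2 may make many exchanges. We bound their number over the whole run.

**Lemma 1.4.** In $\nu$ passes, the total number of resets and exchanges is at most

$$m+\frac{\varphi+6\nu\sqrt{m+r}}{\log\Lambda}.$$

*Proof.* Let $V$ be the sum, over all executions of Step 4, of $\sum_{j\in S}|\log d_j^+-\log d_j|$. By (1.5.3) and the Cauchy–Schwarz inequality, $V\le2\nu\sqrt{m+r}$.

Consider a reset of $w_j$. The index $j$ has stayed in $S$ since $w_j$ was last set equal to $d_j$. So the change in $\log w_j$ is at most the part of $V$ contributed by $j$ during that period. These parts are disjoint for different resets, and each change exceeds $\log\Lambda$. Hence there are at most $V/\log\Lambda$ resets.

By (1.4.2) and (1.2.2), a reset from $w_j$ to $w_j'$ multiplies $\det M$ by a number between $1$ and $w_j'/w_j$. So all resets together decrease $\log\det M$ by at most $V$.

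Next, regard $\log\det N$ as a function of $\log d$. Its partial derivatives $d_ja_j^TN^{-1}a_j$ lie in $[0,1]$ and sum to $m$. Its gradient therefore has norm at most $\sqrt m$ everywhere. By (1.5.3), it changes by at most $2\sqrt m$ per pass.

Now consider the potential

$$\text{(1.6.1)}\qquad \Phi=\log\det N-\log\det M .$$

After Step 0 we have $\Phi\le\varphi$. Steps 4 and resets increase $\Phi$ by at most $2\nu\sqrt m+V$ in total. Each exchange decreases it by more than $\log\Lambda$. After each Step 2 we have $\Phi\ge-m\log\Lambda$, by (1.4.4). So the number of exchanges is at most

$$m+\frac{\varphi+4\nu\sqrt{m+r}}{\log\Lambda}.$$

Adding the resets gives the claim. □

**Theorem 1.3.** Under Conditions 1 and 2, Algorithm H makes $O(Q)$ basis operations, where

$$\text{(1.6.2)}\qquad Q=m+r+\frac{\varphi}{\log\Lambda}+t\sqrt n\,\Bigl((\Lambda T)^{1/3}+\frac{\sqrt{m+r}}{\log\Lambda}\Bigr).$$

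It makes $O(Q(n+r^2))$ further arithmetic operations, and it stores $O(n+r^2)$ numbers besides $A$ and the factors of $B$.

*Proof.* Step 0 consists of $O(m+r)$ elementary computations. Each reset, exchange and inner step is elementary, by Propositions 1 and 2. So is the remaining work of a pass. The count follows from Theorem 1.1, Corollary 1.1 and Lemma 1.4. □

**Corollary 1.2.** Assume Conditions 1 and 2.

(a) With $\Lambda=2$ and $r=\min(n-m,\lceil\sqrt n\rceil)$, Algorithm H makes $O(\varphi+nt)$ basis operations and $O(n(\varphi+nt))$ further arithmetic operations, in storage $O(n)$.

(b) If $n-m\ge\lceil\sqrt n\rceil$ and the randomized policy is used, the bounds of (a) hold in expectation with $t$ replaced by $t\sqrt{\log n}$.

(c) With $\Lambda=\lceil n^{1/24}\rceil$ and $r=\min(n-m,\lceil n^{2/3}\rceil)$, the deterministic algorithm makes $O(n+\varphi+nt/\log n)$ basis operations, in storage $O(n^{4/3})$.

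*Proof.* If $r=n-m$, then $T=\Lambda m$. Otherwise $T=O(\Lambda n^2/r)$. So $(\Lambda T)^{1/3}$ is $O(\sqrt n)$ in (a) and $O(n^{17/36})$ in (c). In (b), a trial consists of $O(\sqrt{n\log n})$ elementary computations with $|K|\le5r$. The expected number of trials per pass is at most two. Each trial restores $S$ and $w$, so Lemma 1.4 is unaffected. □

# Part 2. General LP and a Lower Bound

## 2.1 Problem

Let $A$, $b$ and $c$ be integral. Let $L$ be an integer such that $n\le2^L$ and every minor of

$$\begin{bmatrix}A&b\\ c^T&0\end{bmatrix}$$

has absolute value at most $2^L$. We keep Condition 1 and drop Condition 2. A basis is *optimal* if it is both primal and dual feasible. No nondegeneracy is assumed.

By Cramer's rule, the following quantities of any basis have absolute value at most $2^L$: the entries of $B^{-1}A$ and $B^{-1}b$, the reduced costs, and the objective value. Those which are nonzero have absolute value at least $2^{-L}$.

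We use an artificial problem of the kind introduced in [12, 16]. Put $\Omega=2^{2L+2}$.

$$\text{(2.1.1)}\qquad \text{(LP}')\quad\begin{aligned}\min\ \ &c^Tx+\Omega^2x_{n+1},\\ \text{subject to }\ &Ax+(b-\Omega Ae)\,x_{n+1}=b,\\ &(\Omega e-c)^Tx+x_{n+2}=(n+1)\Omega^2-\Omega c^Te,\\ &x\ge0,\quad x_{n+1}\ge0,\quad x_{n+2}\ge0 .\end{aligned}$$

Its matrix $\bar A$ is $A$ bordered by one row and two columns. A basis of $A$ together with column $n+2$ is a block triangular basis of $\bar A$. In particular, $B^0$ gives a basis $\bar B^0$, and basis operations on $A$ are special cases of those on $\bar A$.

Take

$$\text{(2.1.2)}\qquad \bar x^0=(\Omega e,\,1,\,\Omega^2),\qquad \bar y^0=(0,\,-1),\qquad \bar s^0=(\Omega e,\,\Omega^2,\,1).$$

This point is feasible, and all its products $\bar x_j^0\bar s_j^0$ equal $\mu^0=\Omega^2$. So it is centered.

To bound a minor of the data of (LP′), expand it along the new row and the cost row, and use linearity in the column $b-\Omega Ae$. This shows that (LP′) has a size bound $\bar L=O(L)$. The initial scaling is $(e,\Omega^{-2},\Omega^2)$. By the Cauchy–Binet formula, the initial normal matrix has determinant at most $2^{n+2+2\bar L}\Omega^2$. The weighted determinant for $\bar B^0$ is at least $1$. Hence

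$$\text{(2.1.3)}\qquad \varphi=O(n+L).$$

**Proposition 5.** Take any optimal primal-dual pair of (LP′). Then (LP) has an optimal solution if and only if $x_{n+1}=s_{n+2}=0$ in this pair. In that case the pair restricts to an optimal pair of (LP).

*Proof.* If $x_{n+1}=s_{n+2}=0$, the multiplier of the new row is zero. So the restriction is feasible and complementary for (LP).

Conversely, let $(x^*,y^*,s^*)$ come from an optimal basis of (LP). We have $e^Tx^*\le2^{2L}$, $|e^TA^Ty^*|\le2^{2L+1}$ and $|c^Tx^*|=|b^Ty^*|\le2^L$. Therefore

$$(\Omega e-c)^Tx^*\le\Omega^2/2,\qquad (b-\Omega Ae)^Ty^*\le3\Omega^2/4 .$$

The right side of the new row exceeds $\Omega^2$. So this pair extends to a feasible complementary pair of (LP′) with $x_{n+2}>0$ and $s_{n+1}>0$. By complementary slackness, every optimal pair has $s_{n+2}=0$ and $x_{n+1}=0$. □

## 2.2 Finding an Optimal Basis

The first lemma is due to Megiddo [14]. We give the proof in order to count its operations. It does not need integral data.

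**Lemma 2.1.** From an optimal pair $(x,s)$ and any basis, an optimal basis can be found with $O(n)$ basis operations and $O(n^2)$ further arithmetic operations, in storage $O(n)$.

*Proof.* We keep $(x,s)$ feasible and complementary. Suppose that some $i\in J$ has $s_i>0$, so that $x_i=0$. Let $h^T$ be the row of $B^{-1}A$ that belongs to $i$.

If $h_j\ne0$ for some $j$ with $x_j>0$, pivot $j$ in for $i$. Otherwise replace $s$ by $s-\lambda h$, where $\lambda=\min\{s_j/h_j: h_j>0\}$. If the minimum is not attained at $i$, pivot a minimizing index in for $i$. In every case the number of basic indices with positive slack decreases. So $s_J=0$ after at most $m$ steps.

Now suppose that some $j\notin J$ has $x_j>0$. Then $s$ vanishes on the support of $\xi_j$. Replace $x$ by $x-\lambda\xi_j$, where $\lambda=\min\{x_i/(\xi_j)_i:(\xi_j)_i>0\}$. If the minimum is not attained at $j$, pivot $j$ in for a minimizing index. The relation $s_J=0$ persists, and the number of positive nonbasic variables decreases. After at most $n-m$ steps the basis is optimal. □

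Rounding an interior point to an exact optimum is a standard step; see for instance [8, 15]. The following version needs no projection.

**Lemma 2.2.** For integral data with size bound $L$, the conclusion of Lemma 2.1 holds for every feasible pair with $x^Ts\le2^{-6L-2}$.

*Proof.* Put $\varepsilon=2^{-3L-1}$. For each $j$, replace the smaller of $x_j$ and $s_j$ by zero. This changes each entry by at most $\varepsilon$. The resulting pair $(x',s')$ is optimal for the data $b'=Ax'$ and $c'=c+s'-s$. Let $B$ be the optimal basis for these data given by Lemma 2.1.

The entries of $B^{-1}b-B^{-1}b'=B^{-1}A(x-x')$ have absolute value at most $n2^L\varepsilon<2^{-L}$. The same bound holds for the differences $\xi_j^T(c-c')$ of the reduced costs. So, for the data $b$ and $c$, all basic values and reduced costs exceed $-2^{-L}$. They are therefore nonnegative. □

## 2.3 Method for Solving the General Problem

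**Algorithm G**

Step 1. Apply Algorithm H to (LP′) from (2.1.2) and $\bar B^0$, with the parameters of Corollary 1.2(a), until the duality gap is at most $2^{-6\bar L-2}$.

Step 2. Find an optimal basis of (LP′) by Lemma 2.2, and record its primal and dual solutions. Pivot back to $\bar B^0$.

Step 3. If $x_{n+1}=s_{n+2}=0$, find an optimal basis of (LP) by Lemma 2.1. Otherwise report that (LP) has no optimal solution.

**Theorem 2.1.** Let (LP) have integral data with size bound $L$, and let a basis of $A$ be given. In exact arithmetic, one can deterministically find an optimal basis, or else determine whether (LP) is infeasible or unbounded, with

(a) $O(nL)$ basis operations on $\bar A$,

(b) $O(n^2L)$ further arithmetic operations, and

(c) $O(n)$ stored numbers besides the data and the factors of the current basis.

*Proof.* A centered point of (LP′) has gap at most $5(n+2)\mu/4$, and $\mu^0=2^{O(L)}$. So $t=O(L)$ suffices in Step 1. Its cost is given by Corollary 1.2(a) and (2.1.3).

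The return to $\bar B^0$ takes at most $m+1$ pivots. Indeed, a missing column of $\bar B^0$, expressed in the current basis, has a nonzero coefficient on some column outside $\bar B^0$. Hence Steps 2 and 3 take $O(n)$ basis operations. Proposition 5 shows that the answer is correct.

If there is no optimal solution, run the algorithm once more with $c=0$. This decides feasibility, and so distinguishes the two remaining cases. □

## 2.4 A Lower Bound on the Number of Exchanges

We now show that the cost per halving of $\mu$ cannot be substantially reduced by a different choice of columns, weights or steps. Fix an integer $\kappa\ge2$. A *$(\kappa,r)$-hybrid run* is a finite sequence of positive feasible points $(x,y,s,\mu)$ with the following properties.

(i) $\mu/\kappa\le x_js_j\le\kappa\mu$ for all $j$.

(ii) Successive parameters satisfy $\mu/\kappa\le\mu^+\le\mu$.

(iii) Each point but the last comes with a set $S$ of at most $m+r$ columns and arbitrary positive weights. The matrix $M=A_SWA_S^T$ is nonsingular, and the largest and smallest eigenvalues of $M^{-1}N$ have ratio at most $\kappa$.

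By (1.4.4), Algorithm H produces such a run with $\kappa=\lceil\Lambda T\rceil$. This is polynomial in $n$ for the parameters of Corollary 1.2.

**Theorem 2.2.** Let $1\le q\le p$ be integers, and put

$$m=p+3,\qquad n=4p+q+2,\qquad \Gamma=9n^3\kappa^6 .$$

There is a linear program with an $(m,n)$ matrix, possessing a central path, such that in every $(\kappa,r)$-hybrid run from $\mu=1$ to $\mu<\Gamma^{-2q}$, columns enter $S$ at least $q(p-r-3)$ times.

*Proof.* We describe the problem in the form (D), with $y=(\eta,u_0,u_1,z_1,\dots,z_p)$. Each constraint is a column of $A$. We maximize $-\eta$ subject to

$$\text{(2.4.1)}\qquad \begin{aligned}&\eta\ge0,\\ &u_{i\bmod2}\le\Gamma^i\eta+\Gamma^{-i}&&(i=0,\dots,q),\\ &\pm z_k\le u_0,\quad \pm z_k\le u_1&&(k=1,\dots,p).\end{aligned}$$

The feasible region has an interior point and bounded level sets, so the central path exists. Call the constraints $\pm z_k\le u_0$ *type 0*, and the constraints $\pm z_k\le u_1$ *type 1*.

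Fix $i\in\{0,\dots,q\}$, and consider the last point of the run with $\mu\ge\Gamma^{-2i}$. By (ii), $\mu\le\kappa\Gamma^{-2i}$. We claim that, for every $k$, its set $S$ contains a constraint on $z_k$ of type $i\bmod2$. We take $i$ even. For odd $i$, interchange $u_0$ and $u_1$.

For a dual feasible point with first coordinate $\tilde\eta$ and slack $\tilde s$, we have $x^T\tilde s=c^Tx+\tilde\eta$. Since $y=0$ is feasible, $c^Tx\ge0$. Since $x^Ts\le n\kappa\mu$, both $c^Tx$ and $\eta$ are at most $n\kappa\mu$. In particular,

$$u_0\le\Gamma^i\eta+\Gamma^{-i}\le2n\kappa^2\Gamma^{-i}.$$

One of the two slacks $u_0\mp z_k$ is at most $u_0$, and $d_j\ge\mu/(\kappa s_j^2)$ by (i). Writing $N[\cdot]$ for the diagonal entry of $N$ that belongs to a variable, we get

$$\text{(2.4.2)}\qquad N[z_k]\ge\frac{\mu\,\Gamma^{2i}}{4n^2\kappa^5}.$$

Now take the point with $\tilde\eta=\Gamma^{-2i}$, $\tilde u_1=\Gamma^{1-i}/2$ and all other coordinates zero. For every odd $l$ we have $\Gamma^{l-2i}+\Gamma^{-l}\ge\Gamma^{1-i}$. So this point is feasible, and every constraint containing $u_1$ has $\tilde s_j\ge\Gamma^{1-i}/2$. On the other hand,

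$$\frac{\mu\,\tilde s_j}{\kappa s_j}\le x_j\tilde s_j\le c^Tx+\tilde\eta\le2n\kappa\mu .$$

Hence all these constraints have $s_j\ge\Gamma^{1-i}/(4n\kappa^2)$. Using $d_j\le\kappa\mu/s_j^2$, we obtain

$$\text{(2.4.3)}\qquad N[u_1]\le16n^3\kappa^5\mu\,\Gamma^{2i-2}.$$

By (2.4.2) and (2.4.3),

$$\frac{N[z_k]}{N[u_1]}\ge\frac{\Gamma^2}{64n^5\kappa^{10}}>\kappa .$$

Property (iii) gives $N[z_k]/M[z_k]\le\kappa\,N[u_1]/M[u_1]$. Thus $M[z_k]>M[u_1]$. If all constraints on $z_k$ in $S$ were of type 1, we would have $M[z_k]\le M[u_1]$. This proves the claim.

So at stage $i$ the set $S$ has at least $p$ columns of one type. Since $|S|\le p+3+r$, it has at most $r+3$ of the other type. At stage $i+1$ it must have $p$ of that other type. Hence at least $p-r-3$ columns enter between any two consecutive stages, and there are $q$ such intervals. □

**Corollary 2.1.** Let $\kappa$ be polynomial in $n$, let $r=o(n)$, and put $t=\lfloor2q\log_2\Gamma\rfloor+1$. On the problems of Theorem 2.2, for $n$ large, every $(\kappa,r)$-hybrid run that reduces $\mu$ from $1$ to at most $2^{-t}$ brings columns into $S$ at least a constant times $nt/\log n$ times.

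*Proof.* We have $n\le5p+2$ and $t=O(q\log n)$. □

For this class of methods, the term $nt$ in Corollary 1.2(a) is therefore optimal up to a factor $O(\log n)$. The term $nt/\log n$ in Corollary 1.2(c) is optimal up to a constant factor. The saving of a logarithm by a large threshold $\Lambda$ parallels Anstreicher's result [1] for dense partial updating.
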